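# Satellite System Graphs Are Small Worlds: Hop Distance, Local Search, and Angle Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Satellite System Graph (SSG) is a similarity search index. Each point scans the others from near to far and keeps an edge whenever it makes an angle of at least $\alpha$ with the edges already kept. The graph has bounded out-degree, no hierarchy and no random links, and its long edges have been regarded as expendable. We ask how far apart its nodes really are. For about $n$ uniformly random points on a torus of dimension $d\ge3$, and for every $\alpha\le60^\circ$, we prove that two typical nodes are $(\log n)^{\Delta+o(1)}$ hops apart, where $\Delta=1/\log_2(2-2/d)$. Earlier bounds were polynomial in $n$. In the plane, distances are not polylogarithmic. The short paths cannot be found quickly: every search that follows out-edges needs $n^{1/d}$ steps, up to logarithmic factors. Finally, if each node chooses its own angle, the same pruning rule supports greedy search in $O(\log^2n)$ hops with constant expected average degree.

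**Index Terms:** Nearest neighbors, proximity graphs, small worlds, random sequential adsorption

## 1 Introduction

Graph-based indices answer a nearest neighbor query by walking along a sparse graph built on the data. A query costs about the out-degree times the number of hops, so the number of hops between two points is a basic parameter of such an index.

Fu, Wang and Cai [1] introduced the Satellite System Graph, in which a shorter edge excludes every longer edge within an angle $\alpha$ of it. They proved that its out-degree is bounded and that greedy search reaches every indexed point. Their work leaves three matters open.

**i. The known path lengths are polynomial.** The bound in [1] for random data grows at least as fast as $n^{1/d}$, the diameter of a grid. It concerns the greedy path and does not say whether much shorter paths exist.

**ii. The long edges are unexplained.** In the experiments of [1], deleting the longer edges barely changes the search paths, so the practical variant NSSG omits them. This does not reveal how long these edges are, or what they do to the graph.

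**iii. Individual angles have not been analyzed.** It is remarked in [1] that every node could have its own $\alpha$, but no gain is proved.

We address all three for uniform data in fixed dimension. Our contributions are the following.

**1)** For $d\ge3$ the SSG has polylogarithmic diameter. We determine the typical distance up to powers of $\log\log n$.

**2)** No local search can exploit these paths. Greedy search takes $n^{1/d}$ hops up to logarithmic factors, and is optimal to the same precision.

**3)** A simple choice of one angle per node reduces greedy search to $O(\log^2n)$ hops.

## 2 Background

### 2.1 Notations

Fix $d\ge2$ and $0<\alpha\le60^\circ$. Put $m=d-1$, $L=n^{1/d}$ and $\Lambda=\log^2n$. Let $\mathcal P$ be a Poisson process of unit intensity on the torus $(\mathbb R/L\mathbb Z)^d$. The dataset is $S=\mathcal P\cup\{a,b\}$, where the start $a$ and the query $b$ are independent uniform points. Given $|S|$, the nodes are therefore independent and uniform, and $(a,b)$ is a random pair of them.

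The vector $q-p$ is taken in $[-L/2,L/2)^d$. We write $\hat x=x/|x|$, $B(p,r)$ for an open ball, $\mathrm{Cap}(z,\rho)$ for an open spherical cap, and $\sigma$ for the uniform probability measure on directions. The unit ball has volume $\kappa$. Positive constants $c,C$ depend only on $d$ and $\alpha$ and may change from line to line. The symbol $\asymp$ means equality up to such constants, and "w.h.p." means with probability tending to 1 as $n\to\infty$.

### 2.2 From Paths to Searches

**Definition 1 (SSG [1]).** Each node $p$ examines the other nodes in order of increasing distance. It adds the edge $p\to q$ unless an edge $p\to z$ already added has $\angle zpq<\alpha$. We write $D(p,q)$ for the least number of edges in a directed path from $p$ to $q$.

The out-degree is at most $N$, the largest number of directions with pairwise angles at least $\alpha$.

If $p\to q$ is rejected because of $p\to z$, the law of cosines gives $|z-q|<|p-q|$. Hence *greedy search*, which moves to the out-neighbor closest to $q$, gets strictly closer to $q$ at every hop until it arrives. This monotonicity persists if each node has its own angle in $(0,60^\circ]$.

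**Definition 2 (Local search).** A local search is given the coordinates of $b$ and has initially *seen* only $a$. In each step it chooses a seen node and reads its list of out-neighbors, which become seen. The choice may depend on everything read so far and on random bits.

This includes the search algorithm of [1] with any pool size.

### 2.3 Graph-Based Methods

The path length bound in [1] is inherited from the analysis of monotonic networks in [2]. Peng et al. [3] revisited that analysis and also obtained polynomial bounds. See [4] for a recent account.

Polylogarithmic search is known for indices that are built to have edges at every scale. These include the randomized graph of Arya and Mount [5], Vamana with slack on data of polynomial spread [6], and hierarchies on random points [7]. The SSG has no such mechanism by design.

### 2.4 Closely Related Works

**i. Random sequential adsorption.** In this process, balls arrive at random and stay if they overlap no earlier ball. Feder [8] proposed that in dimension $m$ it approaches saturation at rate $t^{-1/m}$. Pomeau [9] and Swendsen [10] explained this by a heuristic count of small holes. The process on a sphere is studied in [11].

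**ii. Long-range percolation.** Join points of $\mathbb Z^d$ independently with probability about $|x-y|^{-s}$. For $d<s<2d$, Biskup [12] proved that distances are polylogarithmic with exponent $1/\log_2(2d/s)$. For $s=2d$ they are polynomial [13]. Our upper bound uses Biskup's binary hierarchy of edges. Our lower bound adapts the longest-edge recursion of Trapman [14] and Biskup [15].

**iii. Navigable small worlds.** Kleinberg [16] separated the existence of short paths from the ability to find them. He also showed that links spread evenly over the length scales give $O(\log^2n)$ greedy routing. We use his routing argument in Theorem 3.

**iv. Differences regarding this work.** In [12]–[16] the long edges are independent and their law is prescribed. In an SSG they are determined by the points and are dependent. We derive their exponent, which requires a rigorous spherical version of the hole count, and we control their dependence. To our knowledge the SSG has not previously been connected with adsorption or with long-range percolation.

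## 3 Methodology

### 3.1 Motivation

The following picture is heuristic, and the proofs do not assume it.

Seen from a node, the other nodes arrive in order of distance with independent uniform directions. The pruning rule is therefore random sequential adsorption on the sphere of directions. With probability about $\varepsilon$, the first few edges leave a hole of diameter about $\varepsilon$.

The rule in Definition 1 never widens an excluded cone, so the hole can stay open until a node falls into it. This happens at the distance $r$ for which $r^d\varepsilon^m\approx1$. Thus a node has an edge of length about $r$ with probability about $r^{-d/m}$, as in long-range percolation with

$$s=d+\frac d{d-1}.$$

For $d\ge3$ we have $s<2d$, which suggests polylogarithmic distances. The plane is the critical case $s=2d$. In every dimension $s>d+1$, so the mean edge length is finite, and a search should rarely meet a long edge.

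### 3.2 Properties of the Satellite System Graph

**Theorem 1.** *Let $d\ge3$ and $\Delta=1/\log_2(2-2/d)$. W.h.p.,*

$$c\left(\frac{\log n}{\log\log n}\right)^{\Delta}\le D(a,b)\le(\log n)^{\Delta}(\log\log n)^{C},$$

*and $D(p,q)\le(\log n)^C$ for all nodes $p,q$. If $d=2$, then w.h.p. $D(a,b)\ge\exp(c\sqrt{\log n})$. Both lower bounds hold even when edge directions are ignored.*

**Theorem 2.** *Let $d\ge2$. Any local search sees $b$ within $T$ steps with probability at most*

$$T(\log n)^C/n^{1/d}+o(1).$$

*Greedy search reaches $b$ within $n^{1/d}\log^2n$ hops w.h.p.*

The proofs are in the Appendix. Both theorems cover every angle up to and including $60^\circ$, the value recommended in [1].

The exponent $\Delta$ does not depend on $\alpha$. It is about $2.41$ for $d=3$ and $1.18$ for $d=10$. As $d$ grows it tends to 1, the least value that bounded out-degree allows.

The two theorems describe the role of the long edges. Keeping only edges of polylogarithmic length would raise the typical distance to at least $n^{1/d-o(1)}$. A search would hardly notice, because it already needs that many steps.

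## 4 Tuned Satellite System Graph

### 4.1 From SSG to the Tuned SSG

At a fixed angle, a tiny hole is a coincidence. A node that controls its angle can create one deliberately.

Fix a finite set of directions that comes within $10^\circ$ of every direction. A *request* is a pair $(r,e)$, where $e$ is in this set and $r=2^i\Lambda^{1/d}\le L/4$ for an integer $i\ge0$. There are $O(\log n)$ requests. An edge $p\to q$ *meets* the request if $r\le|q-p|\le2r$ and $\angle(q-p,e)\le20^\circ$.

**Algorithm 1 (Tuned SSG).** Independently for each node $p$:

1. Draw a uniformly random request.
2. Let $\alpha_p$ be the largest angle in $(0,60^\circ]$ for which Definition 1 gives $p$ an edge meeting the request. If there is none, let $\alpha_p=60^\circ$.
3. Select the out-edges of $p$ by Definition 1 with angle $\alpha_p$.

The maximum in step 2 is attained because each possible list is produced on an interval of angles that is closed on the right.

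### 4.2 Analysis

**Theorem 3.** *Let $d\ge2$. The tuned SSG has expected average out-degree $O(1)$. W.h.p. its maximum out-degree is $O(\log n)$, and greedy search leads from every node to every other node in $O(\log^2n)$ hops.*

No edge is added outside the pruning rule. The exponential improvement over Theorem 2 comes entirely from the choice of angles.

## 5 Discussion and Limitations

1) The results concern indexed queries on uniform data in fixed dimension. The constants, including the exponents denoted by $C$, may grow quickly with $d$. We report no experiments and make no claim about benchmark-sized datasets.

2) We identify the exponent of the typical distance for $d\ge3$. We do not identify the exponent of the diameter, or the order of distances in the plane, which we expect to be polynomial.

3) Like the exact SSG, Algorithm 1 considers all nodes as candidates. We have not optimized its indexing time.

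## 6 Conclusion

From dimension three on, angle pruning turns random points into a small world with distance exponent $1/\log_2(2-2/d)$. At a common angle, the shortcuts are too rare for a local search to find. With one angle per node, they can be made frequent enough for greedy search.

## Appendix: Theoretical Analysis

Throughout, $n$ is large. Equal distances, and angles equal to the fixed value $\alpha$, have probability zero and are ignored. We use the Mecke formula [17, Ch. 4]: for measurable $\Phi\ge0$, summing over $k$-tuples $x$ of distinct points of $\mathcal P$,

$$\mathbb E\sum_x\Phi(x,\mathcal P\setminus x)=\int\mathbb E\,\Phi(x,\mathcal P)\,dx.$$

### A.1 Small Holes Are Rare

For nonzero $x_1,\dots,x_k\in\mathbb R^d$, let $F_j$ be the set of directions at angle more than $\alpha$ from each of $x_1,\dots,x_j$. Call the tuple a *chain* if, for all $j\le k$,

$$\hat x_j\in F_{j-1}\quad\text{and}\quad\sigma(F_{j-1})|x_j|^d\le\Lambda.\tag{1}$$

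A chain has at most $N$ entries. Given the earlier entries, (1) confines $x_j$ to a set of volume $\kappa\Lambda$, or to the empty set. A chain is *$r$-narrow* if $0<\sigma(F_k)\le\Lambda r^{-d}$. We allow $k=0$ and give the empty tuple measure 1.

**Lemma 1.** *W.h.p., the out-edge vectors of every node, shortest first, form a chain. On this event, if an edge has length at least $r$, the edges preceding it in its list form an $r$-narrow chain.*

*Proof.* Let $x_1,x_2,\dots$ be the out-edge vectors of $p$. The cone over $F_{j-1}$ with apex $p$ and radius $|x_j|/\sqrt d\le L/2$ contains no other node, since such a node would have been accepted before $p+x_j$. If (1) fails, this cone has volume at least $c\Lambda$. It is determined by at most $N+1$ nodes, so the Mecke formula bounds the failure probability by $Cn^{N+1}e^{-c\Lambda}$. The second statement follows from (1). ∎

**Lemma 2.** *For $0<r\le n$, the $r$-narrow chains with a given number of entries have Lebesgue measure at most $\Lambda^Cr^{-d/m}$.*

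*Proof.* A small hole forces an almost tight angle. We will loosen that angle by rotating the earlier vectors as far as their own slack permits. Put

$$g_j(u)=\min\{2\alpha,\angle(u,x_1),\dots,\angle(u,x_{j-1})\}-\alpha,$$

and call $s_j=g_j(\hat x_j)$ the *slack* of $x_j$. For $1\le k\le N$ let $\lambda_k=1-k/N$. Let $\mathcal C_k$ be the set of $k$-tuples such that, for all $j\le k$,

$$s_j>0\quad\text{and}\quad\sigma\{g_j>\lambda_ks_j\}\,|x_j|^d\le1.\tag{2}$$

Let $V_k(s)$ be the measure of the part of $\mathcal C_k$ where $s<\min_js_j\le2s$. It vanishes for $s\ge\alpha$. For $s<\alpha$, with $\ell=\log(4/s)$, we claim that

$$V_k(s)\le Cs\,\ell^{2k}.\tag{3}$$

*One entry.* Suppose $s_j>s$. The set in (2) contains $\mathrm{Cap}(\hat x_j,s/N)$, so $|x_j|^d\le Cs^{-m}$. Given the earlier entries and $|x_j|$, each permitted direction lies in a superlevel set of $g_j$ of measure at most $w(|x_j|)$, where $w(t)=\min(1,t^{-d})$. These sets are nested, so the permitted directions also have measure at most $w(|x_j|)$. The permitted $x_j$ thus have volume at most

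$$\int_{|x|^d\le Cs^{-m}}w(|x|)\,dx\le C\ell.\tag{4}$$

This proves (3) for $s\ge\alpha/4$. It also settles $k=1$, because $s_1=\alpha$.

*Induction.* Let $k\ge2$ and $s<\alpha/4$. Divide the tuples into $O(\ell)$ classes according to the value $\tau=2^is$, $i\ge0$, for which $\tau<\min_{j<k}s_j\le2\tau$. The first $k-1$ entries lie in $\mathcal C_{k-1}$, so the class $\tau=s$ has measure at most $C\ell V_{k-1}(s)$.

In every other class $s<s_k\le2s$. Partition the sphere into finitely many cells of diameter at most $\eta$, where $\eta\le1/(4N)$ is a small constant. Let $\Omega$ be a nonempty part of the class on which each $\hat x_j$ lies in a prescribed cell $Q_j$. It suffices to show that $|\Omega|\le Cs\ell^{2k-1}$.

Pick $e_j\in Q_j$. For $j<k$ we have $\angle(e_j,e_k)\ge\alpha/2$. If this angle is at most $150^\circ$, let $R_j^\theta$ be the rotation by $\theta$ in the plane of $e_j,e_k$ that moves $e_j$ away from $e_k$. Otherwise let $R_j^\theta$ be the identity. For $y=(y_1,\dots,y_{k-1})$ write $R^\theta y=(R_j^\theta y_j)_{j<k}$. Rotations preserve measure, so

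$$\eta\tau|\Omega|=\big|\{(y,\theta,x_k):0\le\theta\le\eta\tau,\ (R^\theta y,x_k)\in\Omega\}\big|.\tag{5}$$

*The range of $y$ in (5).* Mark quantities computed from $y$ with a prime, and leave those computed from $R^\theta y$ unmarked. For $j<k$ we have $|g_j'-g_j|\le\theta$ and $|s_j'-s_j|\le2\theta$, where $\theta\le\eta s_j$. Hence

$$\{g'_j>\lambda_{k-1}s'_j\}\subseteq\{g_j>(\lambda_{k-1}-3\eta)s_j\}\subseteq\{g_j>\lambda_ks_j\}.$$

So $y\in\mathcal C_{k-1}$, and its least slack lies in $(\tau/2,4\tau]$. By induction, $y$ ranges over a set of measure at most $C\tau\ell^{2k-2}$.

*The range of $(\theta,x_k)$.* Fix such a $y$, and let $g^\theta$ be the function $g_k$ computed from $R^\theta y$. For $u\in Q_k$ and small $\eta$, continuity shows that each angle $\angle(u,R_j^\theta y_j)$ either grows at rate at least $1/2$ or stays above $2\alpha$. Therefore, for $0\le\theta\le\theta'\le\eta\tau$,

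$$g^{\theta'}(u)\ge\min\{\alpha,\ g^\theta(u)+(\theta'-\theta)/2\}.\tag{6}$$

Fix also $t=|x_k|$, and let $E$ be the set of pairs $(\theta,u)$ for which $(y,\theta,tu)$ is counted in (5). On $E$ we have $s<g^\theta(u)\le2s$. By (6), each slice of $E$ with fixed $u$ has length at most $2s$. Each slice with fixed $\theta$ has measure at most $w(t)$.

If $E$ is nonempty, choose $(\theta',u')\in E$ with $\theta'$ within $s$ of the supremum of $\theta$ on $E$. The part of $E$ with $\theta>\theta'-2s$ has measure at most $3s\,w(t)$. On the remaining part, (6) gives $g^{\theta'}(u)>2s\ge g^{\theta'}(u')$. By (2) applied at $(\theta',u')$, all these $u$ lie in a single set of measure at most $w(t)$. This part therefore has measure at most $2s\,w(t)$.

Integrating over $t$ as in (4), and then over $y$, bounds (5) by $C\tau s\ell^{2k-1}$. Dividing by $\eta\tau$ completes the proof of (3).

*Conclusion.* An $r$-narrow chain with $k-1$ entries can be extended to a chain by a set of $x_k$ of volume $\kappa\Lambda$. Since $\mathrm{Cap}(\hat x_k,s_k)\subseteq F_{k-1}$, each extension has $s_k\le\varepsilon:=C(\Lambda r^{-d})^{1/m}$. After scaling by $\Lambda^{-1/d}$ it lies in $\mathcal C_k$. The required measure is thus at most

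$$\frac{\Lambda^k}{\kappa\Lambda}\sum_{i\ge1}V_k(2^{-i}\varepsilon)\le\Lambda^Cr^{-d/m}.\qquad∎$$

### A.2 Small Holes Occur

**Lemma 3.** *For $0<\mu<1$ there are unit vectors $v_1,\dots,v_k\in\mathbb R^m$ such that $\langle v_i,v_j\rangle<\mu$ for $i\ne j$, and $\max_i\langle v,v_i\rangle>\mu$ for every unit vector $v$. The origin can be taken to lie in the interior of the simplex $v_1\cdots v_d$.*

*Proof.* Take a largest family with the first property. If some $v$ violated the second, we could turn each $v_i$ with $\langle v,v_i\rangle=\mu$ slightly away from $v$ and then add $v$, a contradiction.

Both properties are open, so we may assume that any $m$ of the vectors are linearly independent. The second property puts the origin in their convex hull. Carathéodory's theorem gives $d$ vectors whose hull contains it, and independence puts it in the interior. ∎

**Lemma 4.** *There is a constant $k$ such that, for all small $\varepsilon$, there is a rotation-invariant set $\mathcal G_\varepsilon\subset B(0,1)^k$ of measure $\asymp\varepsilon$ with the following properties. Each $x\in\mathcal G_\varepsilon$ has a set of directions $H(x)$, which rotates with $x$ and lies between two concentric caps of radii $\varepsilon$ and $C\varepsilon$. If the nodes of $B(p,1)$ are exactly $p,p+x_1,\dots,p+x_k$, then the nearest node whose direction from $p$ lies in $H(x)$ is an out-neighbor of $p$.*

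*Proof.* Fix a direction $e$ and apply Lemma 3 in $e^\perp$ with $\mu=\tan(\alpha/2)\cot\alpha$. Put $u_i=e\cos\alpha+v_i\sin\alpha$. For a unit $v\perp e$ and $0<\xi<\pi$, the direction $e\cos\xi+v\sin\xi$ lies in $\mathrm{Cap}(u_i,\alpha)$ exactly when

$$\langle v,v_i\rangle>\tan(\xi/2)\cot\alpha.$$

So the $u_i$ are pairwise more than $\alpha$ apart. Moreover, for a small constant $\rho$, their $\alpha$-caps cover $\{u:0<\angle(u,e)\le\alpha+2\rho\}$.

Move $u_{d+1},\dots,u_k$ slightly away from $e$, and let $U$ be a small compact neighborhood of the resulting tuple. For a tuple in $U$, let $z$ be the direction near $e$ that is equidistant from $u_1,\dots,u_d$, and let $\alpha+t$ be the common angle. These $d$ vectors are linearly independent, so $z$ and $t$ are smooth. At the central tuple $t=0$. Its gradient there is nonzero, as one sees by moving all $d$ vectors away from $e$.

If the perturbations are small enough, the following hold throughout $U$:

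- The gradient of $t$ is nonzero.
- The $u_i$ are pairwise more than $\alpha$ apart.
- Their $\alpha$-caps cover $\{u:\rho\le\angle(u,z)\le\alpha+\rho\}$.
- We have $\angle(z,u_i)\ge\alpha+c$ for $i>d$.

Let $\mathcal G_\varepsilon$ consist of the tuples in $B(0,1)^k$ whose directions lie in a rotated copy of $U$ and satisfy $\varepsilon\le t\le2\varepsilon$. Its measure is $\asymp\varepsilon$.

Put $H=F_k\cap\mathrm{Cap}(z,\rho)$. This set contains $\mathrm{Cap}(z,\varepsilon)$. By the simplex property and Taylor's theorem, a direction at angle $\xi\le\rho$ from $z$ is within $\alpha+t-c\xi+C\xi^2$ of one of $u_1,\dots,u_d$. As $\rho$ is small, $H\subseteq\mathrm{Cap}(z,C\varepsilon)$.

Finally, $p$ accepts its $k$ nearest nodes. Every direction accepted later lies either in $H$ or at angle more than $\alpha+\rho$ from $z$. Directions of the second kind exclude nothing in $H$. ∎

Now let $d\ge3$ and $\gamma=d/(2m)=2^{-1/\Delta}<1$. Consider a directed segment of length $r$, with $C\le r\le L/8$. Set $w=r^\gamma$ and $\varepsilon=r^{-d/m}$. The *tube* of the segment is its $2w$-neighborhood.

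A *bridge* is a tuple $(p,p+x_1,\dots,p+x_k,q)$ such that $p$ and $q$ are within $w$ of the first and second endpoint respectively, $x\in\mathcal G_\varepsilon$, and $q-p$ has direction in $H(x)$. It is *clear* if no further node lies in $B(p,2)$ or in the cone over $H(x)$ with apex $p$ and radius $|q-p|$. These two regions lie in the tube and have volume $O(1+r^d\varepsilon^m)=O(1)$. By Lemma 4, a clear bridge gives an edge $p\to q$.

**Lemma 5.** *The bridges of a tube have measure $\asymp1$. With probability at least $c$, the process $\mathcal P$ contains a clear one.*

*Proof.* By rotation invariance, for each direction $u$ the set $\{x:u\in H(x)\}$ has measure $\int_{\mathcal G_\varepsilon}\sigma(H(x))\,dx\asymp\varepsilon^d$. The bridges therefore have measure $\asymp w^{2d}\varepsilon^d=1$. If $Z$ counts the clear bridges, the Mecke formula gives $\mathbb EZ\asymp1$.

Consider ordered pairs of clear bridges. If their first $k+1$ points overlap, then their sources are less than 2 apart, so the second source is a point of the first bridge. A source has at most $k!$ clear bridges, so these pairs contribute $O(\mathbb EZ)$ to $\mathbb EZ^2$. Pairs sharing only $q$ contribute $O(w^d(w^d\varepsilon^d)^2)=O(1)$, and disjoint pairs contribute $O(1)$. Hence $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c$. ∎

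### A.3 Proof for Theorem 1

**Upper bounds.** We show that, for integers $h$ with $(\log\log n)^2\le h\le\Lambda$,

$$\Pr\big(D(a,b)>h^C(\log n)^\Delta\big)\le e^{-ch}.\tag{7}$$

The smallest $h$ gives the bound on $D(a,b)$. The largest gives the diameter bound, because $(a,b)$ is a random pair and w.h.p. there are at most $4n^2$ pairs.

A *gap* is an ordered pair of locations. It is *long* if its length exceeds $r_0=(12h)^{1/(1-\gamma)}$, and *short* otherwise. Cut the segment from $a$ to $b$ into $\lceil4\sqrt d\,\rceil$ equal initial gaps, each of length at most $L/8$.

For a long gap $(x,y)$ of length $r$, translate its segment by $5ir^\gamma$, $1\le i\le h$, in a perpendicular direction chosen by a fixed measurable rule. This gives $h$ disjoint tubes. A bridge from $p$ to $q$ in one of them leaves two gaps, $(x,p)$ and $(q,y)$. Each has length $r'\le6hr^\gamma$, that is,

$$\log_2(r'/r_0)\le\gamma\log_2(r/r_0)-1.$$

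After at most $J=\lceil\Delta\log_2\log_2n\rceil$ such replacements, a gap is short.

A *branch* starts from an initial gap and repeats the following step some number of times, each time at a long gap. It chooses an *eligible* tube, meaning one that contains neither $a$, nor $b$, nor a point of an earlier bridge of the branch. It then chooses a bridge of $\mathcal P$ in that tube, clear or not, and one of the two new gaps.

The branch is *bad* if its last gap $(x,y)$ satisfies one of the following:

- It is long, and no eligible tube contains a clear bridge.
- It is short, and $B(y,20\sqrt d\,r_0)$ contains more than $Cr_0^d$ nodes, for a large constant $C$.

The bridges of a branch are disjoint, so the Mecke formula applies. By Lemma 5, the branches with $j$ steps have total measure at most $C(Ch)^j$. At least $h-Cj-2$ tubes of a long last gap are eligible, and they contain clear bridges independently. Using a Poisson tail bound for short gaps, the expected number of bad branches is at most

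$$\sum_{j\le J}C(Ch)^j\left[(1-c)^{h-Cj-2}+e^{-r_0^d}\right]\le e^{-ch},$$

since $J=O(\sqrt h)$.

If no branch is bad, we can use clear bridges until all gaps are short. This leaves $O(2^J)$ edges, which must be joined to one another and to $a$ and $b$. By monotonicity, greedy search makes each join inside one of the balls above, so it needs at most $Cr_0^d$ hops. Thus $D(a,b)\le C2^Jr_0^d$, which proves (7).

**Lower bounds.** Let $d\ge2$ and work on the event of Lemma 1. We bound the probability that a shortest undirected path from $a$ to $b$ has exactly $k$ vertices. Let $R_1,\dots,R_k\ge1$ be radii chosen below.

*Decomposition.* Process the path recursively. If a subpath has $j$ vertices and its ends are within distance $R_j$, record a *link* between its ends and stop. Otherwise it has an edge longer than $R_j/k$. Call one such edge a *witness*. Record it together with the three edges on each side, or as many as the subpath contains. Then recurse on the two remaining subpaths, whose vertex counts satisfy $j_1,j_2\ge1$ and $j_1+j_2\le j$.

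For each recorded edge, with orientation $p\to q$, record also the list of $p$ up to $q$. The *star* of a witness consists of its tail and the out-neighbors that precede its head. Its edge vectors form an $(R_j/k)$-narrow chain.

Any two witnesses are separated by at least three edges of a shortest path. Their tails are therefore neither adjacent nor adjacent to a common node. It follows that *the stars are pairwise disjoint*.

Fix a recursion tree with $\omega$ witnesses. A *pattern* specifies the orientations of the recorded edges, the lengths of the recorded lists, and which recorded points coincide. There are at most $(Ck)^{C\omega}$ patterns.

*The measure of a pattern.* The list edges and the links form a connected graph on the distinct recorded points. Build a spanning tree as follows, always skipping edges that close a cycle:

1. Insert the stars. None of their edges is skipped, since they are disjoint.
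2. Insert the recorded lists one at a time, each in its own order.
3. Insert the links.

With $a$ fixed, the displacements along the tree edges are measure-preserving coordinates for the other points. When a list edge is inserted, its predecessors in that list are already connected to its tail. Their vectors are thus determined by earlier coordinates, and (1) confines the new coordinate to volume at most $\kappa\Lambda$.

Integrate in the reverse order of insertion. A link contributes at most $(2R_j)^d$, a list edge at most $\kappa\Lambda$, and a star at most $\Lambda^C(R_j/k)^{-d/m}$ by Lemma 2. The first two bounds exceed 1, so we may also include them for skipped edges. There are at most $7N$ list edges per witness.

*Summation.* The point $b$ has density $1/n$, and the recorded points other than $a,b$ belong to $\mathcal P$. Sum over patterns and over the at most $k$ positions of each witness. By the Mecke formula, the probability in question is at most $W_k/n$, where $W_1=(2R_1)^d$ and

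$$W_j=(2R_j)^d+KR_j^{-d/m}\max_{j_1+j_2\le j}W_{j_1}W_{j_2},\qquad K=(k\Lambda)^C.\tag{8}$$

Put $\nu=\log_2(2m/d)\in[0,1)$ and $\phi(t)=\int_1^tz^{\nu-1}dz$. Since $\phi$ is increasing and concave,

$$\phi(j_1)+\phi(j_2)\le2\phi(j/2)=\frac dm\big(\phi(j)-\phi(2)\big)\le\frac dm\phi(j)-\log2.$$

Choose $R_j^d=e^{A\phi(j)}$, where $2^A=2^{d+2}K$. Then $R_{j_1}^dR_{j_2}^d\le2^{-A}R_j^{d+d/m}$, and induction in (8) gives $W_j\le2^{d+1}R_j^d$. Consequently,

$$W_k\le C\exp\big(C\phi(k)\log(k\Lambda)\big).$$

For $d\ge3$ we have $\phi(k)\le\Delta k^{1/\Delta}$, so $W_k\le C\sqrt n$ when $k\le c(\log n/\log\log n)^\Delta$. For $d=2$ we have $\phi(k)=\log k$, and the same holds when $k\le\exp(c\sqrt{\log n})$. Summing $Cn^{-1/2}$ over these $k$ gives $o(1)$. ∎

### A.4 Proof for Theorem 2

Condition on $a$, $b$ and the random bits of the search. Let $y_1=a,y_2,\dots$ be the distinct nodes in the order in which they are seen, each list being read nearest first. In $T$ steps at most $NT+1$ nodes are seen.

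For a set $\mathcal A$ of $k$-tuples of vectors, a *copy* of $\mathcal A$ is a tuple $(p,p+x_1,\dots,p+x_k)$ of distinct nodes other than $b$, with $x\in\mathcal A$.

**Lemma 6.** *The expected number of copies that meet $\{y_1,\dots,y_M\}$ is at most $(k+1)M|\mathcal A|$.*

*Proof.* Let $y_t$ be the first point of a copy to be seen, and let $W\subset\mathcal P$ consist of its other points. An initial part of a list is unaffected by deleting nodes outside that part, because rejected nodes exclude nothing. Deleting $W$ therefore leaves the search unchanged until $y_t$ is read. In particular, $y_t$ is determined by $\mathcal P\setminus W$.

Fix $t$ and the position of $y_t$ in the copy. The Mecke formula bounds the expected number of choices of $W$ by the measure of the copies with that one point fixed. By translation invariance, this is at most $|\mathcal A|$. ∎

**Lower bound.** If $b$ is seen within $T$ steps, the edges that first reveal each node contain a path from $a$ to $b$ with at most $T$ edges. On the event of Lemma 1, each edge of this path of length at least $r$ gives a different copy of the $r$-narrow chains. All points of that copy are seen before $b$.

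By Lemmas 2 and 6, the expected length of the path, restricted to these events, is at most

$$T+\sum_{r=1,2,4,\dots}2r\cdot T\Lambda^Cr^{-d/m}=O(T\Lambda^C),$$

because $d/m>1$. W.h.p. $|a-b|\ge L/\log n$, and Markov's inequality gives the claim.

**Greedy search.** W.h.p. every ball of radius $\Lambda/20$ contains a node. Let $R=|p-b|\ge3\Lambda$. Then some node lies within distance $\Lambda$ of $p$ and within $10^\circ$ of the direction to $b$. That node, or the one that excludes it, is an out-neighbor $z$ with $\xi=|z-p|\le\Lambda$ and $\angle zpb\le70^\circ$. The law of cosines gives $|z-b|\le R-\xi/6$.

Call a node *cramped* if another node lies within $1/\log n$ of it. Outside $B(b,3\Lambda)$, greedy search visits $O(L\log n)$ nodes that are not cramped. The ball itself contains $O(\Lambda^d)$ nodes w.h.p. By Lemma 6, the first $T$ steps visit $O(T/\log^dn)$ cramped nodes outside the ball in expectation. For $T=\lfloor L\log^2n\rfloor$, all three counts are $o(T)$ w.h.p., so the search has ended by then. ∎

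### A.5 Proof for Theorem 3

**Lemma 7.** *Fix a request $(r,e)$, and let $C\le\beta^{-m}\le\Lambda$. With probability at least $1-\exp(-c\beta^{-m})$, some angle in $[\beta/2,2\beta]$ gives $a$ an edge meeting the request.*

*Proof.* Condition on $a$ and $b$. Choose $c\beta^{-m}$ disjoint caps $\mathrm{Cap}(z,3\beta)$ inside $\mathrm{Cap}(e,20^\circ)$ that avoid the direction of $b$. The cones over these caps with apex $a$ and radius $2r$ contain independent Poisson processes. It suffices to find, in each cone, an event of probability at least $c$ that supplies the angle.

Apply Lemma 3 with $\mu=1/2$. For a small constant $\rho$, the $v_i$ are more than $1+3\rho$ apart, and the open unit balls around them cover $\{v:0<|v|\le1+3\rho\}$. Take a constant $\eta$ much smaller than $\rho$. Let $u_i$ be any directions within $\eta\beta$ of $\exp_z(\beta v_i)$, where $\exp_z$ is the exponential map of the sphere, and put $f(u)=\min_i\angle(u,u_i)$. On this scale the distortion of $\exp_z$ tends to 1 as $\beta\to0$. So for small $\beta$:

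1. We have $\angle(u_i,u_j)\ge(1+2\rho)\beta$ for $i\ne j$.
2. We have $f(u)<(1-2\eta)\beta$ whenever $\rho\beta\le\angle(u,z)\le(1+3\rho)\beta$.
3. We have $f\ge(1-2\eta)\beta$ on $\mathrm{Cap}(z,\eta\beta)$ and $f\le(1+2\rho)\beta$ on $\mathrm{Cap}(z,\rho\beta)$.

The cone has volume $\asymp r^d\beta^m\ge1$. With probability at least $c$, its $k$ nearest nodes have such directions $u_1,\dots,u_k$, and a further node has direction in $\mathrm{Cap}(z,\eta\beta)$.

Among the nodes of the cone with direction in $\mathrm{Cap}(z,\rho\beta)$, let $q$ be the almost surely unique one that maximizes $f$. Let $\alpha'$ be this maximum. Directions are exchangeable and independent of distances, so the rank of $q$ is uniform among the ranks after the first $k$. Hence $|q-a|\ge r$ with conditional probability at least $1-2^{-d}$.

Prune with angle $\alpha'$, which lies in $[\beta/2,2\beta]$ by property 3. Every direction within $\alpha'$ of some $u_i$ belongs to $\mathrm{Cap}(z,3\beta)$. By property 1, the first $k$ nodes of the cone are therefore accepted, and they do not exclude $q$. Any other accepted node that excluded $q$ would have direction within $(1+3\rho)\beta$ of $z$ and would satisfy $f\ge\alpha'$. By property 2 its direction would lie in $\mathrm{Cap}(z,\rho\beta)$, contradicting the choice of $q$. So $a\to q$ is an edge. ∎

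**Degrees.** Packing caps shows that $p$ has out-degree at most $C\alpha_p^{-m}$. By Lemma 7, the out-degree of $a$ exceeds $Ct$ with probability at most $e^{-ct}$ for $C\le t\le\Lambda$. It never exceeds $|S|$, so the remaining tail contributes $o(1)$ to its mean, by Cauchy–Schwarz. The mean is thus $O(1)$, and it equals the expected average out-degree.

Now take $\beta^{-m}=C\log n$ with $C$ large. By a union bound, w.h.p. every request of every node can be met with an angle of at least $\beta/2$. This gives the bound on the maximum out-degree.

**Search.** Fix a dataset with this property, with $|S|\le2n$, and with $O(\Lambda)$ nodes within distance $R_*=4\sqrt d\,\Lambda^{1/d}$ of each node. These conditions hold w.h.p. Only the requests remain random.

Suppose that greedy search for $q$ is at $p$, with $R=|p-q|\ge R_*$. Some request $(r,e)$ has $R/(4\sqrt d)<r\le R/(2\sqrt d)$ and $\angle(e,q-p)\le10^\circ$. If $p$ drew it, then $p$ has an out-neighbor $z$ at a distance $\xi\in[r,2r]$ with

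$$|z-q|^2\le R^2-\sqrt3R\xi+\xi^2\le(1-c)R^2.$$

The search never revisits a node, so the request of $p$ is independent of the path that led to $p$. Each hop therefore shrinks the distance by a constant factor with conditional probability at least $c/\log n$, and no hop increases it.

After $O(\log n)$ such successes, the search is within $R_*$ of $q$. By a Chernoff bound this takes $O(\log^2n)$ hops with probability at least $1-n^{-3}$. By monotonicity, $O(\Lambda)$ further hops suffice. A union bound over all pairs of nodes completes the proof. ∎
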